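# The quasi-core of replicated two-sided matching markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether replication closes the gap between the individually rational worker-quasi-core and the worker-quasi-stable set in many-to-many markets with substitutable and consistent choice functions. Copies of an agent are interchangeable, and nobody is matched to two copies of the same agent. An individually rational matching stays in the worker-quasi-core of every replica if and only if it is supported by prices at which every agent has a zero budget. Worker-quasi-stable matchings are those supported by zero prices, and the gap can persist. If nobody chooses more than two partners, four copies suffice to reach the limit, and four can be needed. With $m$ acceptable pairs and at most $q$ partners per agent, where $3\le q\le m$, the worst-case number of copies is $q^{\Theta(m)}$.

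## 1 Introduction

In this paper, we determine what remains of the worker-quasi-core when a matching market is replicated, and how many copies it takes to reach that limit.

The worker-quasi-core is due to Guiñazú, Juarez, Neme and Oviedo (2025). It tolerates dominations, in the order of Blair (1988), as long as no worker in the dominating coalition gives up a job. In many-to-one markets, its individually rational members are exactly the worker-quasi-stable matchings. In many-to-many markets there can be more. The reason is that a dominating coalition must contain every partner its members keep, then the partners of those partners, and so on. An agent whom one member wants to dismiss may thus be indispensable to another.

This obstacle looks like a consequence of scarcity. If that agent had a twin, the coalition could dismiss one and recruit the other. It is therefore natural to ask whether competition restores the many-to-one characterization. Following Debreu and Scarf (1963), we take $r$ interchangeable copies of each agent, repeat a given matching $r$ times, and test whether it is still in the worker-quasi-core. Choice functions are substitutable and consistent, and each agent has at most one partner of each type.

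Our first result identifies the limit (Theorem 1). Although the model has no money, an individually rational matching survives every replication exactly when it can be supported by prices on partnerships. At these prices, current partners cost zero in total, no available improvement costs less, and every improvement involving a resignation costs more. Worker-quasi-stability is the case of zero prices. The counterexample of Guiñazú et al. has nonzero supporting prices, so no finite replication removes it. If the matching has no cycle and workers choose at most $q$ firms, the many-to-one characterization does return with $q+1$ copies (Theorem 2).

We then count the copies needed to reach the limit. One suffices in many-to-one markets. If nobody chooses more than two partners, four suffice regardless of the size of the market, and three suffice under responsiveness. Both numbers are sharp (Theorem 3). Once one side may choose three partners and the other two, exponentially many copies can be needed, even under responsiveness. With $m$ acceptable pairs and at most $q$ partners per agent, $3\le q\le m$, the worst case is $q^{\Theta(m)}$ (Theorem 4).

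The closest limit theorems concern other models. Massó and Neme (2014) prove that the cores of replicated generalized assignment games, which have transfers, converge to the competitive payoffs, and that no single number of copies works for all markets; see also Sotomayor (2019). Braverman et al. (2026) prove convergence of the rejective core in one-sided matching with lotteries. Barman and Echenique (2019) bound the coalition size needed for approximate equilibrium in exchange economies. For many-to-many markets with a continuum of agents, Jagadeesan and Vocke (2024) and Greinecker and Vocke (2026) establish the existence of tree-stable outcomes. Recent work on quasi-stability concerns the lattice structure of a fixed market (Bonifacio, Juarez and Manasero, 2024, 2026). To our knowledge, the quasi-core has not been studied under replication.

Several of our tools are borrowed. The separation argument in Theorem 1 is a finite version of that of Debreu and Scarf. Prices indexed by pairs appear in the fractional matching markets of Manjunath (2016). The upper bound in Theorem 4 is a standard determinant estimate, and the lower bound for large $q$ uses matrices of Alon and Vũ (1997).

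Section 2 describes the model. Section 3 characterizes the limit, and Section 4 counts the copies needed to reach it. Section 5 concludes.

## 2 Preliminaries

A market consists of disjoint finite sets $F$ of firms and $W$ of workers. Each agent $a$ has a choice function $C_a$, with $C_a(T)\subseteq T$ for each subset $T$ of the other side. We assume throughout:

- **substitutability**: $C_a(T)\cap T'\subseteq C_a(T')$ whenever $T'\subseteq T$;
- **consistency**: $C_a(T')=C_a(T)$ whenever $C_a(T)\subseteq T'\subseteq T$.

Together they imply **path independence**: $C_a(T\cup T')=C_a(C_a(T)\cup T')$. Blair's order is given by $T\succeq_a T'$ if $T=C_a(T\cup T')$.

The **quota** of $a$ is $\max_T|C_a(T)|$. A pair $(f,w)$ is **acceptable** if $w\in C_f(\{w\})$ and $f\in C_w(\{f\})$. An agent is **responsive** if she ranks some agents of the other side and, for some fixed $k$, chooses the $k$ best ranked agents available, or all of them if there are fewer.

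A **matching** $\mu$ is a bipartite graph on $F\cup W$, and $\mu(a)$ is the set of neighbors of $a$. It is **individually rational** if $C_a(\mu(a))=\mu(a)$ for each $a$. Let $\mathcal I$ be the set of such matchings. An unmatched pair $(f,w)$ **blocks** $\mu$ if $w\in C_f(\mu(f)\cup\{w\})$ and $f\in C_w(\mu(w)\cup\{f\})$.

Put $F_w^\mu=\{f: w\in C_f(\mu(f)\cup\{w\})\}$. A matching $\mu\in\mathcal I$ is **worker-quasi-stable** if $\mu(w)\subseteq C_w(\mu(w)\cup K)$ for all $w\in W$ and $K\subseteq F_w^\mu$. Let $\mathcal{QW}$ be the set of these matchings.

The **$r$-replica** has agents $(a,i)$, where $a\in F\cup W$ is the **type** and $1\le i\le r$. A matching $\nu$ of the replica gives each agent at most one partner of each type. We write $\nu[a,i]$ for the set of types of the partners of $(a,i)$, who cares only about this set. The matching $\mu^r$ consists of $r$ disjoint copies of $\mu$.

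**Definition 1.** A matching $\nu$ **dominates $\mu^r$ via** a coalition $S$ if $S$ contains all $\nu$-partners of its members, $\nu[a,i]\succeq_a\mu(a)$ for each $(a,i)\in S$, and $\nu[a,i]\ne\mu(a)$ for some $(a,i)\in S$.

**Definition 2.** The set $\mathcal Q_r$ consists of the matchings $\mu\in\mathcal I$ such that, whenever $\nu$ dominates $\mu^r$ via $S$, every worker $(w,i)\in S$ satisfies $\mu(w)\subseteq\nu[w,i]$. We put $\mathcal Q_\infty=\bigcap_{r\ge1}\mathcal Q_r$.

Thus $\mathcal Q_1$ is the individually rational worker-quasi-core. Guiñazú et al. (2025) prove that $\mathcal{QW}\subseteq\mathcal Q_1$, with equality in many-to-one markets.

## 3 The quasi-core of a replicated market

In this section, we characterize $\mathcal Q_\infty$. Subsection 3.1 treats arbitrary individually rational matchings, and Subsection 3.2 those without cycles.

### 3.1 Supporting prices

Fix $\mu\in\mathcal I$. An **option** of $a$ is a set $X\succeq_a\mu(a)$ such that each member of $X\setminus\mu(a)$ forms a blocking pair with $a$. In particular, $\mu(a)$ is an option, and no proper subset of it is one. An option $X$ of a worker $w$ is a **resignation** if $\mu(w)\not\subseteq X$.

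We will use the following fact.

$(*)$ *If each member of $T$ is matched to $a$ or blocks with $a$, and $T$ contains an option $X$ of $a$, then $C_a(T)$ is an option of $a$.*

Indeed, path independence gives
$$C_a(C_a(T)\cup\mu(a))=C_a(T\cup\mu(a))=C_a\big(T\cup C_a(X\cup\mu(a))\big)=C_a(T).$$

A **plan** assigns a nonnegative integer $\lambda_a(X)$ to each option $X$ of each agent $a$, so that
$$\sum_{X\ni w}\lambda_f(X)=\sum_{X\ni f}\lambda_w(X)\qquad\text{for all }f\in F,\ w\in W.\tag{1}$$
We denote this common value by $t_{fw}=t_{wf}$. The plan uses $n_a=\sum_X\lambda_a(X)$ copies of $a$, and its **size** is $\max_a n_a$. It is **resigning** if it gives positive weight to a resignation.

For $b\in\mu(a)$, let $d_{ab}=\sum_{X\not\ni b}\lambda_a(X)$ count the copies of $a$ that drop $b$. On matched pairs, condition (1) is equivalent to
$$n_a-n_b=d_{ab}-d_{ba}.\tag{2}$$

**Lemma 1.** *Let $\mu\in\mathcal I$.*

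*(i) $\mu\in\mathcal{QW}$ if and only if no worker has a resignation.*

*(ii) $\mu\notin\mathcal Q_r$ if and only if there is a resigning plan of size at most $r$.*

*Proof.* (i) For $K\subseteq F_w^\mu$, the set $C_w(\mu(w)\cup K)$ is an option, by path independence and substitutability. Every option $X$ of $w$ has this form, with $K=X\setminus\mu(w)$.

(ii) Let $\nu$ dominate $\mu^r$ via $S$. Suppose that $(a,i)\in S$ has a partner $(b,j)$ with $b\notin\mu(a)$. Since $b\in C_a(\nu[a,i]\cup\mu(a))$, substitutability gives $b\in C_a(\mu(a)\cup\{b\})$. The same argument applies to $(b,j)\in S$, so $a$ and $b$ block $\mu$. Hence every member of $S$ receives an option. Counting the members who receive each option gives a plan of size at most $r$. It is resigning if the domination violates Definition 2.

Conversely, take a resigning plan of size at most $r$. Assign each option $X$ to $\lambda_a(X)$ copies of $a$, using no copy twice, and let $S$ be the set of copies used. By (1), the copies of $f$ that demand type $w$ can be matched bijectively to the copies of $w$ that demand type $f$. Do this for each pair $(f,w)$, and leave everyone outside $S$ unmatched. The resulting domination violates Definition 2. $\square$

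It follows that $\mathcal Q_1\supseteq\mathcal Q_2\supseteq\dots\supseteq\mathcal Q_\infty\supseteq\mathcal{QW}$.

A **price system** specifies real numbers $p(f,w)=-p(w,f)$, where $p(a,b)$ is what $a$ pays $b$ if they are partners. The cost of a set $X$ to $a$ is $p_a(X)=\sum_{b\in X}p(a,b)$. Prices do not enter preferences.

**Definition 3.** A price system $p$ **supports** $\mu\in\mathcal I$ if

1. $p_a(\mu(a))=0$ for each agent $a$;
2. $p_a(X)\ge0$ for each option $X$ of each agent $a$;
3. $p_w(X)>0$ for each resignation $X$ of each worker $w$.

The first condition says that payments form a circulation on the graph $\mu$.

**Theorem 1.** *Let $\mu\in\mathcal I$. Then $\mu\in\mathcal Q_\infty$ if and only if some price system supports $\mu$. Moreover, $\mu\in\mathcal{QW}$ if and only if the zero price system supports $\mu$.*

*Proof.* The second statement is Lemma 1(i). For the first, write (1) as $M\lambda=0$. The column of $M$ indexed by $(f,X)$ has entry $1$ in the rows $(f,w)$ with $w\in X$. The column indexed by $(w,X)$ has entry $-1$ in the rows $(f,w)$ with $f\in X$. All other entries are zero. Viewing $p$ as the vector $(p(f,w))$, the $(a,X)$ entry of $p^{\top}M$ is $p_a(X)$.

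$\Leftarrow)$ Let $p$ support $\mu$. Every plan satisfies
$$\sum_{a,X}\lambda_a(X)\,p_a(X)=p^\top M\lambda=0.$$
All terms are nonnegative, so no resignation has positive weight. By Lemma 1(ii), $\mu\in\mathcal Q_\infty$.

$\Rightarrow)$ Let $\mu\in\mathcal Q_\infty$, and let $c$ be the indicator vector of the resignations. The system $M\lambda=0$, $\lambda\ge0$, $c^\top\lambda=1$ has no rational solution, since a multiple of one would be a resigning plan. Its coefficients are integers, so it has no real solution either. By Farkas' lemma, there is $p$ with $p^\top M\ge c^\top$. This gives conditions 2 and 3. The numbers $p_a(\mu(a))$ are then nonnegative and sum to zero, which gives condition 1. $\square$

The next example is the one that Guiñazú et al. use to separate $\mathcal Q_1$ from $\mathcal{QW}$. They take it from Roth and Sotomayor (1990, Example 6.9).

**Example 1.** There are three firms and three workers, with indices modulo 3. Firm $f_i$ ranks $\{w_i,w_{i+1}\}$ first and $\{w_{i+1},w_{i+2}\}$ second, followed by the singletons, starting with $\{w_i\}$. Worker $w_i$ ranks sets of firms in the same way. Each agent chooses her best available ranked set. Let $\mu$ match $f_i$ to $w_j$ whenever $i\ne j$.

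Besides her current set, $f_i$ has only the option $\{w_i,w_{i+1}\}$, and $w_i$ has only the option $\{f_i,f_{i+1}\}$. The latter is a resignation. Let $f_i$ pay one unit to $w_{i+1}$, let $w_i$ pay one unit to $f_{i+1}$, and let $p(f_i,w_i)=0$. Each current set costs $0$ and each other option costs $1$. Therefore $\mu\in\mathcal Q_\infty\setminus\mathcal{QW}$. $\Diamond$

### 3.2 Matchings without cycles

In this subsection, we show that a few copies close the gap when $\mu$ has no cycle. In our constructions, an agent is **passive** if $C_a(T)=T\cap\mu(a)$. Such an agent is responsive, and her only option is $\mu(a)$.

**Theorem 2.** *Suppose that every worker has quota at most $q$, and let $\mu\in\mathcal I$ be a forest. Then $\mu\in\mathcal Q_{q+1}$ if and only if $\mu\in\mathcal{QW}$. For each $q\ge2$, the number $q+1$ cannot be lowered, even if all agents are responsive.*

*Proof.* Suppose that $\mu\notin\mathcal{QW}$, and let $X_w$ be a resignation of a worker $w$. Put $K=X_w\setminus\mu(w)$ and $D=K\cup\{w\}$, so that $|D|\le q+1$. For $f\in K$, let $X_f=C_f(\mu(f)\cup\{w\})$. This is an option containing $w$.

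Let $\varepsilon_a$ be the indicator of $a\in D$. For $b\in\mu(a)$, put $d_{ab}=1$ if $a\in D$ and $b\notin X_a$, and $d_{ab}=0$ otherwise. Since $\mu$ is a forest, (2) has an integer solution $n$. We may add a constant on each tree, so we take the minimum of $n_a-\varepsilon_a$ on each tree to be zero.

Give weight $1$ to $X_a$ for $a\in D$, and weight $n_a-\varepsilon_a$ to $\mu(a)$ for every $a$. The only blocking pairs used are $(f,w)$ with $f\in K$, and each is used once on each side. So this is a resigning plan.

Given $a$, take $b$ in the same tree with $n_b=\varepsilon_b$. Summing (2) along the path $a=a_0,\dots,a_\ell=b$ gives
$$n_a\le\varepsilon_{a_0}+\dots+\varepsilon_{a_{\ell-1}}+n_b\le|D|\le q+1.$$
Hence $\mu\notin\mathcal Q_{q+1}$. The converse holds because $\mathcal{QW}\subseteq\mathcal Q_{q+1}$.

For sharpness, let $\mu$ be the path $w,g,u_0,f_1,u_1,\dots,f_q,u_q$, where $g$ and the $f_i$ are firms. Worker $w$ has quota $q$ and ranking $f_1,\dots,f_q,g$. Firm $f_i$ has quota two and ranking $u_{i-1},w,u_i$. Everyone else is passive. The only resignation is $\{f_1,\dots,f_q\}$, so $\mu\notin\mathcal{QW}$. In a plan that uses it, $d_{wg}\ge1$ and $d_{f_iu_i}=t_{f_iw}\ge1$ for each $i$. By (2), $n_w-n_{u_q}\ge q+1$. Thus $\mu\in\mathcal Q_q$. $\square$

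**Remark 1.** With countably infinitely many copies, Definition 2 yields exactly $\mathcal{QW}$ in every market. Members of a dominating coalition still receive options, which gives one inclusion. For the other, let $\mu\in\mathcal I\setminus\mathcal{QW}$ and define $D$ and $X_a$ as above. Give $X_a$ to one copy of each $a\in D$, and give every other copy her current set of types. Each matched pair is demanded infinitely often on both sides, so the bijections in Lemma 1 exist. By Example 1, the limit of the finite replicas can therefore differ from the infinite replica.

## 4 The number of copies

Since there are finitely many matchings, each market has a least integer $\rho\ge1$ with $\mathcal Q_\rho=\mathcal Q_\infty$. In many-to-one markets, $\rho=1$. In this section, we bound $\rho$ when quotas are at most two (Subsection 4.1) and when they are larger (Subsection 4.2).

### 4.1 Markets with quotas at most two

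Throughout this subsection, all quotas are at most two. The components of a matching $\mu\in\mathcal I$ are then paths and cycles. Call an agent **cyclic** if she lies on a cycle of $\mu$. We say that $x$ is **sufficient** for $a$ if $\{x\}$ is an option of $a$.

We begin with an exchange property of options.

**Lemma 2.** *Let $a$ be cyclic. Suppose that $\{x_i,y_i\}$ is a two-element option of $a$ for $i=1,2,3$, and that no set $\{x_i,y_j\}$ with $i\ne j$ is a two-element option of $a$. Then:*

*(i) some $x_i$ or some $y_i$ is sufficient for $a$;*

*(ii) if all three $x_i$ are sufficient for $a$, then so is some $y_j$.*

*Proof.* Write $C=C_a$, and note that the options of $a$ are nonempty. Number the pairs so that $C(\{y_1,y_2,y_3\})\subseteq\{y_1,y_2\}$. By consistency and path independence,
$$Z:=C(\{y_1,y_2,y_3,x_3\})=C(\{y_1,y_2,x_3\}).$$
By $(*)$, $Z$ is an option. If $x_3\in Z$, the hypothesis forces $Z=\{x_3\}$. Consistency then gives $C(\{x_3,y_3\})=\{x_3\}$, which is impossible because $\{x_3,y_3\}$ is an option. Hence $Z\subseteq\{y_1,y_2\}$.

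(i) Suppose that none of these agents is sufficient. Then $Z=\{y_1,y_2\}$. For $j=1,2$, the set $C(\{y_j,x_3,y_3\})$ is an option by $(*)$, and it contains $y_j$ by substitutability. It must therefore be $\{y_j,y_3\}$. So any two of the $y_i$ form an option, and by symmetry so do any two of the $x_i$.

Take a member of $C(\{x_1,x_2,x_3,y_1,y_2,y_3\})$. By symmetry, let it be $x_i$. Then $C(\{x_i\}\cup\{y_j:j\ne i\})$ is an option containing $x_i$. It can be neither $\{x_i\}$ nor a two-element set $\{x_i,y_j\}$, a contradiction.

(ii) Take $y_j\in Z$ with $j\in\{1,2\}$. Since $x_3$ is sufficient, $C(\{x_3,y_j\})$ is an option by $(*)$. It contains $y_j$ by substitutability, and it cannot have two elements. So $y_j$ is sufficient. $\square$

**Theorem 3.** *If all quotas are at most two, then $\rho\le4$. If, in addition, all agents are responsive, then $\rho\le3$. Both bounds are attained.*

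*Proof.* Let $\mu\in\mathcal I\setminus\mathcal Q_\infty$. We consider graphs whose vertices carry types, such that the types of adjacent vertices form a matched pair or a blocking pair. A vertex is *served* if its neighbors have distinct types and these form an option of its own type. It *resigns* if that option is a resignation.

A *route* is such a graph with three properties: it is a path or a cycle, some vertex resigns, and every unserved vertex is an end of the path and has a noncyclic type.

Routes exist: take the component of a resigning worker in a domination that violates Definition 2. Choose a route $H$ with the fewest edges, and among these choose a path if possible. Fix a resigning vertex $z$.

**Claim 1: every vertex of degree two other than $z$ has a cyclic type.** Otherwise, split that vertex into two ends and keep the component of $z$. This shortens $H$ if it is a path. If $H$ is a cycle, it gives a path with equally many edges. Both contradict the choice of $H$.

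Now fix a cyclic agent $a$. Orient $H$, and let $v_1,\dots,v_k$ be its vertices of type $a$, in order. We will bound $k$, so assume $k\ge2$. Let $x_i$ and $y_i$ be the types of the predecessor and the successor of $v_i$, when these exist. A *stretch* is the subpath from some $v_i$ to $v_{i+1}$, with indices modulo $k$ if $H$ is a cycle.

**Claim 2: each stretch has $z$ as an inner vertex or contains a blocking pair of cyclic types.** Suppose that the stretch from $v_i$ to $v_{i+1}$ does neither. By Claim 1, all its edges are matched pairs. Its inner vertices are served, so it goes once around the cycle of $\mu$ through $a$. Hence $\mu(a)=\{y_i,x_{i+1}\}$. Since no proper subset of $\mu(a)$ is an option, both $x=x_i$ and $y=y_{i+1}$ exist.

We check that $\{x,y\}$ is a two-element option. If $x$ or $y$ belongs to $\mu(a)$, it is the option of $v_{i+1}$ or of $v_i$. Otherwise,
$$C_a(\mu(a)\cup\{x\})=\{x,y_i\}\quad\text{and}\quad C_a(\mu(a)\cup\{y\})=\{x_{i+1},y\}.$$
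So neither $x$ nor $y$ is sufficient. By substitutability, the option $C_a(\mu(a)\cup\{x,y\})$ contains no member of $\mu(a)$. It therefore equals $\{x,y\}$ and has two elements.

Contract the stretch to a single vertex of type $a$. This vertex is served. If $z$ was $v_i$ or $v_{i+1}$, then $\{x,y\}\ne\mu(a)$, so the new vertex resigns. We obtain a shorter route, which proves the claim.

A cyclic worker has two jobs, so each of her options that contains a new firm is a resignation. By Claim 2, the operations below therefore preserve a resigning vertex whenever they keep a whole stretch.

**Claim 3: $k\le4$, and $k\le3$ if $a$ is responsive.** Note that a responsive cyclic agent has no sufficient partner.

Suppose first that $H$ is a path. For distinct $i,j\ge2$, the set $\{x_i,y_j\}$ is not a two-element option. If it were and $i<j$, we could contract the subpath from $v_i$ to $v_j$, keeping the first stretch. If it were and $j<i$, we could keep only the subpath from $v_j$ to $v_i$ and identify its ends.

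For $1<i<k$, neither $x_i$ nor $y_i$ is sufficient. Otherwise the part of $H$ ending at $v_i$, or the part starting there, would be a shorter route. If $k\ge5$, the indices $2,3,4$ thus contradict Lemma 2(i). If $a$ is responsive, no $v_i$ is an end of $H$, and the same contradiction arises for $k\ge4$.

Suppose next that $H$ is a cycle. For $i\ne j$, the arc from $v_j$ forward to $v_i$ contains a stretch and is shorter than $H$. Hence $\{x_i,y_j\}$ is not a two-element option, since we could then identify the ends of the arc. Nor are $x_i$ and $y_j$ both sufficient, since the arc itself would then be a route.

By Lemma 2(i), at most two indices $i$ have neither $x_i$ nor $y_i$ sufficient. This settles the responsive case. Suppose that three indices each had a sufficient partner. By the previous paragraph, either their three $x_i$ are sufficient and none of their $y_i$ is, or the reverse holds. Both contradict Lemma 2(ii), the latter with $x$ and $y$ exchanged. So $k\le4$, which proves the claim.

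It remains to serve the ends. Consider an unserved end of type $b$ whose neighbor has type $x$. The option $C_b(\mu(b)\cup\{x\})$ contains $x$ and is not $\{x\}$, so it is $\{x,b'\}$ with $b'\in\mu(b)$. Since $b$ is noncyclic, we can follow $\mu$ from $b$ through $b'$ to the end of its component. Append one vertex for each agent met after $b$.

Now every vertex is served, and counting options gives a resigning plan. A noncyclic type occurs at most three times: once as $z$, and once in each end together with its extension. Cyclic types obey Claim 3. The upper bounds follow from Lemma 1(ii).

The example in the proof of Theorem 2, with $q=2$, attains three. Example 2 below attains four. $\square$

**Example 2.** Let $\mu$ consist of the cycles $(h,u,g,v)$, $(f_1,w_1,f_2,w_2)$ and $(f_3,w_3,f_4,w_4)$, where $h$, $g$ and the $f_i$ are firms. Workers $w_1,w_2$ have quota two and ranking $f_1,h,f_2$. Workers $w_3,w_4$ have quota two and ranking $f_3,h,f_4$. Firm $h$ chooses the first available worker from each of the lists
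$$(w_1,w_2,u)\qquad\text{and}\qquad(w_1,w_3,w_4,v).$$
In particular, it chooses $w_1$ alone whenever she is available. This rule is substitutable and consistent. Everyone else is passive.

Given a plan, write $t_i=t_{hw_i}$. Applying (2) around the last two cycles gives $t_1=t_2$ and $t_3=t_4$. Around the first it gives $d_{hu}=d_{hv}$, that is, $t_1+t_2=t_1+t_3+t_4$. Hence $t_1=t_2=2t_3$. A resigning plan thus has $t_3\ge1$ and $n_h\ge t_1+t_2\ge4$. The path with types
$$h,w_1,f_1,w_2,h,w_3,f_3,w_4,h,w_2,f_1,w_1,h$$
gives a resigning plan of size four. Therefore $\mu\in\mathcal Q_3\setminus\mathcal Q_4$. $\Diamond$

### 4.2 Markets with larger quotas

In this subsection, we show that a third partner makes the number of copies exponential in the worst case. We use the following result.

**Theorem (Alon and Vũ, 1997).** *Let $\chi(s)$ be the largest absolute value of an entry of $A^{-1}$, over all invertible $s\times s$ matrices $A$ with entries in $\{0,1\}$. Then $\chi(s)=s^{(1/2+o(1))s}$.*

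**Theorem 4.**

*(i) Every market with at most $m$ acceptable pairs and quotas at most $q$, where $q\ge1$, has $\rho\le(m+1)q^{m/2}$.*

*(ii) For each $k\ge1$, some responsive market with at most $15k$ acceptable pairs has $\rho\ge2^k$. Its quotas are at most three on one side and at most two on the other, and either side can play either role.*

*(iii) There is an absolute constant $c>0$ such that, whenever $m\ge15$ and $3\le q\le m$, some market with at most $m$ acceptable pairs and quotas at most $q$ has $\rho\ge q^{cm}$.*

*Proof.* **(i)** Let $\mu\in\mathcal I\setminus\mathcal Q_\infty$, and let $M$ be the matrix in the proof of Theorem 1. Matched pairs and blocking pairs are acceptable by substitutability, so $M$ has at most $m$ nonzero rows. Each column has Euclidean norm at most $\sqrt q$.

The pointed cone $\{\lambda\ge0:M\lambda=0\}$ contains a resigning plan. So one of its extreme rays gives positive weight to a resignation. The support of this ray consists of $\ell+1$ columns of rank $\ell\le m$. By Cramer's rule, the ray contains an integer vector whose nonzero entries are absolute values of $\ell\times\ell$ minors of $M$. By Hadamard's inequality, each is at most $q^{m/2}$. This vector is a resigning plan of size at most $(m+1)q^{m/2}$.

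**(ii)** We build a market and a matching $\mu$ from three kinds of parts.

A *wire* is a path of passive agents in $\mu$ that begins and ends with a firm. An agent is *attached* to a wire by joining her in $\mu$ to one of its firms. A worker is joined directly, and a firm through a new passive worker. Each firm of a wire receives exactly one attachment. Passive firms thus have at most three partners, and passive workers have two.

Counting the edges of the wire, attaching a worker accounts for at most three pairs, and attaching a firm for at most four. By (2), in every plan $n$ takes a single value $n(U)$ on a wire $U$ and its connecting workers.

A *switch from $U$ to $V$* is a responsive agent $a$ of quota two who is attached to the wires $U$ and $V$. She ranks her partner toward $U$ first, a designated blocking partner $b$ second, and her partner toward $V$ third. Her only option other than $\mu(a)$ replaces the last of these by $b$. So (2) gives
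$$n_a=n(U)\qquad\text{and}\qquad t_{ab}=n(U)-n(V).\tag{3}$$

A *link* between $(U,V)$ and $(U',V')$ consists of a firm switch from $U$ to $V$ and a worker switch from $U'$ to $V'$, each designated by the other. It accounts for at most $15$ acceptable pairs and imposes
$$n(U)-n(V)=n(U')-n(V')\ge0.\tag{4}$$
Conversely, nonnegative integer values on the wires that satisfy (4) extend to the link. A switch from $U$ to $V$ gives weight $n(V)$ to her current set and weight $n(U)-n(V)$ to her other option.

Take wires $U_0,\dots,U_{k+1}$. For $i=1,\dots,k$, put a link between $(U_{i+1},U_i)$ and $(U_i,U_0)$. With $\delta_i=n(U_i)-n(U_0)$, conditions (4) read $\delta_{i+1}=2\delta_i\ge0$. A plan is resigning exactly when $\delta_1\ge1$, and then $n(U_{k+1})\ge2^k$. Such a plan exists, with $n(U_0)=0$ and $n(U_i)=2^{i-1}$ for $i\ge1$. Hence $\rho\ge2^k$. The same argument applies after exchanging firms and workers.

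**(iii)** We replace doubling by multiplication by $\chi=\chi(s)$. Take a matrix $A$ attaining $\chi$. Order its rows and columns so that $\xi=A^{-1}e_1$ has $|\xi_1|=\chi$, where $e_1$ is the first unit vector. Obtain $A^+$ from $A$ by replacing each column $j$ with $\xi_j<0$ by zeros, and put $A^-=A-A^+$. Both are $0/1$ matrices, and
$$(A^+-A^-)\,t=\tau e_1\quad\Longleftrightarrow\quad t_j=\tau|\xi_j|\ \text{ for all }j.\tag{5}$$

A *block* has wires $T_0,\dots,T_s$, $U_1,\dots,U_s$ and $V$, a firm $h$, and workers $w_1,\dots,w_s$. Worker $w_j$ is a switch from $T_j$ to $T_{j-1}$ with designated partner $h$. Firm $h$ is attached

- to $T_s$ through a worker $u_*$, and to $T_0$ through a worker $u_0$;
- to $U_i$ through a worker $u_i^+$, for each $i$;
- to $V$ through a worker $u_1^-$, and to $U_i$ through a worker $u_i^-$ for each $i\ge2$.

Say that each $w_j$ *displaces* $u_0$, and that $w_j$ displaces $u_i^{\pm}$ when $A^\pm_{ij}=1$. From an available set, $h$ chooses all members of $\mu(h)\cup\{w_1,\dots,w_s\}$ whom no available worker displaces. This rule is substitutable because displacement grows with the available set. It is consistent because rejected workers displace nobody. The quota of $h$ is at most $3s+2$.

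Consider any plan, and write $t_j=t_{hw_j}$. Since $u_*$ is never dropped, $n_h=n(T_s)$. By (2) and (3),
$$d_{hu_0}=n(T_s)-n(T_0)=t_1+\dots+t_s.$$
The left side counts the copies of $h$ that hire some $w_j$, and the right side counts all such hires. So no copy hires two of the $w_j$. Consequently,
$$n_h-n_{u_i^\pm}=d_{hu_i^\pm}=(A^\pm t)_i.\tag{6}$$
Subtracting gives $(A^+-A^-)t=\tau e_1$, where $\tau=n(V)-n(U_1)$. By (5), $t_j=\tau|\xi_j|$. In particular, $\tau\ge0$ and $n(T_1)-n(T_0)=\chi\tau$.

Take $k$ blocks. Put a link between $(T_1,T_0)$ of each block and $(V,U_1)$ of the next. The successive values of $\tau$ are then $\tau_1,\chi\tau_1,\dots,\chi^{k-1}\tau_1$. If $\tau_1=0$, no blocking pair is used. Since $\tau_1$ is an integer, a resigning plan has $\tau_1\ge1$, and hence $n(T_1)\ge\chi^k$ in the last block.

A resigning plan does exist. As $\xi$ is rational, we can choose $\tau_1>0$ so that $\tau$ and all $t_j=\tau|\xi_j|$ are integers in every block. In each block, set $n(T_j)=t_1+\dots+t_j$, with $n(T_0)=0$. Give weight $t_j$ to the option $C_h(\mu(h)\cup\{w_j\})$, and weight zero to the other options of $h$. Define $n(U_i)$ and $n(V)$ by (6). These values are well defined by (5), and they are nonnegative because $(A^\pm t)_i\le\sum_jt_j=n_h$. All links satisfy (4). Therefore $\rho\ge\chi^k$.

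A block and a link together account for at most $4(2s+2)+6s+s+15\le38s$ acceptable pairs. Fix $q_0\ge38$ such that, for all $q\ge q_0$, the integer $s=\lfloor q/38\rfloor$ satisfies $s\ge\sqrt q$ and $\chi(s)\ge s^{s/3}$.

If $q_0\le q\le m$, use this $s$ and $k=\lfloor m/(38s)\rfloor\ge m/(76s)$. The market has at most $m$ acceptable pairs and quotas at most $q$, and
$$\rho\ge s^{sk/3}\ge q^{m/456}.$$
If $3\le q<q_0$, part (ii) gives a market with
$$\rho\ge2^{\lfloor m/15\rfloor}\ge2^{m/30}\ge q^{m/(30\log_2q_0)}.$$
Taking the smaller of the two constants completes the proof. $\square$

## 5 Concluding Remarks

The gap between the worker-quasi-core and worker-quasi-stability has two parts. One comes from the scarcity of agents and disappears under replication. The other consists of matchings supported only by nonzero prices, and it survives every finite replication. For a fixed bound on quotas, Theorem 1 tests membership in the limit by a linear program of polynomial size. By Theorem 4, the smallest coalition that refutes membership can nevertheless be exponentially large.

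By symmetry, all the results have counterparts for the firm-quasi-core. The proofs of Lemma 1(ii) and Theorem 1 also apply when resignations are replaced by all options other than the current sets. Hence an individually rational matching is undominated in every replica exactly when some price system makes every current set cost zero and every other option cost a positive amount. Example 1 satisfies this condition. So the individually rational Blair core, studied by Echenique and Oviedo (2006), need not converge to the pairwise stable set.

We have tested only matchings that treat all copies of an agent alike, although deviating coalitions may treat them differently. We leave open the description of the remaining quasi-core matchings of a replica, and the best constant in the exponent of Theorem 4.
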